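\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}

\begin{document}

\title{A Sharp Growth Threshold for Laplace Learning with Finitely Many Labels in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laplace learning extends a few labels to a large dataset by minimizing a Dirichlet energy on a graph. In dimension $d$, an energy with exponent $p$ retains the labels in the large data limit only if $p>d$. Zhong, Korolev and Thorpe found the pointwise limit of the quadratic energy for Gaussian data in a Hilbert space, and asked whether anything short of a Lipschitz bound gives a well-posed problem there. We determine how fast the energy must grow. Let $\Phi$ be a convex edge penalty of stretched exponential type and let $\lambda_k$ be the covariance eigenvalues. If $\sum_k k^{-1}\sqrt{\lambda_k}\,\Phi^{-1}(e^k)$ diverges, the minimal energy vanishes for every sequence of bandwidths $\eps_n\to0$. If it converges, then for an explicit range of bandwidths the minimizers converge to the solution of a continuum problem that fits the labels up to the tolerance $\lim_n\eps_n\Phi^{-1}(n)$. For $\Phi=\cosh-1$ the criterion is $\sum_k\sqrt{\lambda_k}<\infty$.
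\end{abstract}

\section{Introduction}

Semi-supervised learning uses a large set of unlabeled points to extend labels that are known at only a few places. In Laplace learning~\cite{ZGL} the points are the vertices of a weighted graph and the extension minimizes a Dirichlet energy. Let $x_1,\dots,x_n$ be independent samples from a measure $\mu$, of which the first $N$ carry labels $\ell_1,\dots,\ell_N\in\R$. For a bandwidth $\eps>0$, put $W_{ij}=e^{-\|x_i-x_j\|^2/\eps^2}$ and $d_i=\frac1n\sum_{j=1}^nW_{ij}$. Given a convex penalty $\Phi$, we consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}\quad&\cE_{\eps,n}(u)=\frac1{n^2}\sum_{i,j=1}^n\frac{W_{ij}}{d_i}\,\Phi\Big(\frac{|u(x_i)-u(x_j)|}{\eps}\Big)\\
\text{subject to}\quad&u(x_i)=\ell_i,\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
as $n\to\infty$ and $\eps=\eps_n\to0$ with $N$ fixed.

For data in $\R^d$, power penalties $\Phi(s)=s^p$ and unnormalized weights, the outcome is known. When $p\le d$ the minimizers become constant apart from spikes at the labels~\cite{NSZ,ElAlaoui}. When $p>d$, Slep\v{c}ev and Thorpe~\cite{ST} showed that, for bandwidths above the connectivity scale, the labels are retained if $n\eps_n^p\to0$ and lost if $n\eps_n^p\to\infty$. Up to logarithms, the useful range is
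\begin{equation}\label{eq:finitewindow}
\eps_n^{-d}\ll n\ll\eps_n^{-p}.
\end{equation}
Spikes can also be prevented by imposing a Lipschitz bound~\cite{Calder}, by reweighting the graph near the labels~\cite{CS}, or by letting $N$ grow~\cite{CST}.

Zhong, Korolev and Thorpe~\cite{ZKT} studied the normalized energy~\eqref{eq:problem}, with $\Phi(s)=s^2$, for a Gaussian measure on a Hilbert space. When the covariance eigenvalues satisfy $\sum_k\sqrt{\lambda_k}<\infty$, they proved that $\lim_{\eps\to0}\lim_{n\to\infty}\cE_{\eps,n}(u)=\frac12\int\|\nabla u\|^2\dd\mu$ for a fixed smooth $u$. Among the questions they leave open are the following three. Is there a well-posed problem with finitely many labels that does not impose a Lipschitz bound? How does the answer depend on the norm? Can the pointwise limit be improved to convergence of constrained minimizers?

Our objective is to find the growth of $\Phi$ at which this improvement becomes possible. No power suffices. For penalties that grow roughly like $\exp(s^q)$ with $0<q<2$, the necessary and sufficient condition is
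\begin{equation}\label{eq:S}
S:=\sum_{k=1}^\infty\frac{\sqrt{\lambda_k}\;\Phi^{-1}(e^k)}{k}<\infty .
\end{equation}
For example, if $\lambda_k\asymp k^{-\nu}$ and $\Phi(s)=s^2\exp(s^q)$, then the condition $p>d$ becomes $q>2/\nu$, and~\eqref{eq:finitewindow} becomes
\begin{equation}\label{eq:window}
\eps_n^{-2/\nu}\ll\log n\ll\eps_n^{-q}.
\end{equation}
We also identify the limit at the upper end of this range. There the equality constraints relax to $|u(x_i)-\ell_i|\le\theta$, where $\theta=\lim_n\eps_n\Phi^{-1}(n)$.

We have not found a growth criterion of this kind in the literature on infinite-dimensional data. The variational limits in~\cite{AORST} concern finite-dimensional submanifolds of Wasserstein space, and the Gaussian Orlicz embeddings in~\cite{WYZZZ} concern integrability rather than point values. In $\R^d$, the sharp Orlicz condition for continuity can be found in~\cite{Cianchi}.

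Two steps of the finite-dimensional argument need replacements. First, graph functions are usually carried to the continuum by an $\infty$-Wasserstein transport map~\cite{GTS,ST}, which does not exist here. We instead match the kernel mean embeddings of their level sets. This uses the empirical approximation of zonoids, as in~\cite{BLM}, and an estimate from the theory of $k$-means~\cite{BDL,MP}. Second, we need a Morrey inequality for the nonlocal energy. We obtain it by chaining Gaussian measures that shrink towards the label, and the result has the form of the Garsia--Rodemich--Rumsey inequality~\cite{GRR}. Both steps use the Gaussian conjugacy formula of~\cite{ZKT}. The localization step reduces to a standard argument of Bourgain--Brezis--Mironescu type~\cite{BBM,Ponce}.

Section~\ref{sec:setting} gives the assumptions and the main results. Section~\ref{sec:back} collects facts about Gaussian measures and about the penalty. The proofs are in Section~\ref{sec:proofs}, examples in Section~\ref{sec:examples}, and closing remarks in Section~\ref{sec:conc}.

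\section{Setting and Main Results}\label{sec:setting}

We first specify the data.

\begin{assumption}\label{ass:data}
$X$ is an infinite-dimensional separable Hilbert space. The points $x_1,x_2,\dots$ are i.i.d.\ with Gaussian law $\mu$, whose covariance has an orthonormal eigenbasis $(e_k)$ and summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The labels $\ell_1,\dots,\ell_N$ are fixed and are not all equal.
\end{assumption}

The problem is invariant under translations, so we take $\mu$ to be centered. Write $\Omega_n=\{x_1,\dots,x_n\}$ and $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$, and let $\pi_d$ be the projection onto the span of $e_1,\dots,e_d$. Set
\[
\xi_k(x)=\frac{\langle x,e_k\rangle}{\sqrt{\lambda_k}},\qquad
\kappa(x)=\sup_{d\ge1}\frac1d\sum_{k\le d}\xi_k(x)^2,\qquad
\theta_*=\frac{\max_i\ell_i-\min_i\ell_i}2 .
\]
We call $x$ \emph{typical} if $\kappa(x)<\infty$. By the law of large numbers, $\mu$-almost every point is typical.

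\begin{assumption}\label{ass:Phi}
The function $\Phi:[0,\infty)\to[0,\infty)$ is strictly convex with $\Phi(0)=0$. There is $q\in(0,2)$ such that $\log\Phi(cs)/\log\Phi(s)\to c^q$ as $s\to\infty$, for every $c>0$.
\end{assumption}

Problem~\eqref{eq:problem} with $\eps=\eps_n$ then has a unique minimizer $u_n:\Omega_n\to\R$. By truncation, its values lie between $\min_i\ell_i$ and $\max_i\ell_i$. We write $E_n=\cE_{\eps_n,n}(u_n)$ and define
\[
\psi(h)=\Phi^{-1}(e^h),\qquad
H(r)=\frac12\sum_{k=1}^\infty\log\Big(1+\frac{2\lambda_k}{r^2}\Big),\qquad
\omega(R)=\int_0^R\psi(H(r))\dd r .
\]
The quantity $e^{H(\eps)}$ plays the role of $\eps^{-d}$. The next assumption corresponds to the first inequality in~\eqref{eq:finitewindow}.

\begin{assumption}\label{ass:eps}
The bandwidths satisfy $\eps_n\to0$ and $H(\eps_n)=o(\log n)$.
\end{assumption}

Let $\cC$ be the set of bounded Lipschitz functions of finitely many coordinates. Let $W^{1,2}(\mu)$ be its completion in the norm $(\int u^2+\|\nabla u\|^2\dd\mu)^{1/2}$, where the gradient is taken in $X$. With $\zeta$ a standard normal variable, the continuum energy is
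\[
\cE(u)=\int_X\bar\Phi(\|\nabla u\|)\dd\mu,\qquad \bar\Phi(s)=\E\,\Phi\big(s|\zeta|/\sqrt2\big),
\]
and $\cE=+\infty$ outside $W^{1,2}(\mu)$. Since $q<2$, the function $\bar\Phi$ is finite everywhere, so no Lipschitz bound is imposed. To define point values we use the local averages
\[
A_ru(z)=\int_Xu\dd\mu_{z,r},\qquad
\dd\mu_{z,r}(y)=\frac{e^{-\|z-y\|^2/r^2}}{D_r(z)}\dd\mu(y),
\]
where $D_r(z)$ is the constant that makes $\mu_{z,r}$ a probability measure.

The first result concerns the continuum problem.

\begin{theorem}[Continuum Threshold]\label{thm:cont}
Let Assumptions~\ref{ass:data} and~\ref{ass:Phi} hold, and let $z_1,\dots,z_N\in X$ be distinct.
\begin{enumerate}
\item[(i)] If $S=\infty$, then $\inf\{\cE(v):v\in\cC,\ v(z_i)=\ell_i\text{ for }i\le N\}=0$.
\item[(ii)] If $S<\infty$, then $\omega$ is finite. Whenever $\cE(u)<\infty$ and $\kappa(z)\le K$, the limit $u^*(z)=\lim_{r\to0}A_ru(z)$ exists and
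\begin{equation}\label{eq:morrey}
|u^*(z)-A_Ru(z)|\le C_K\big(1+\sqrt{\cE(u)}\big)\,\omega(R)\qquad\text{for all }R>0.
\end{equation}
Here $C_K$ depends only on $K$ and $\Phi$. Moreover $u^*=u$ almost everywhere.
\item[(iii)] If $S<\infty$ and the $z_i$ are typical, then for each $\theta\in[0,\infty]$ the minimum
\begin{equation}\label{eq:limit}
E(\theta)=\min\{\cE(u):|u^*(z_i)-\ell_i|\le\theta\text{ for }i\le N\}
\end{equation}
is attained. For $\theta<\theta_*$ the minimizer $u_\theta$ is unique and $E(\theta)>0$. For $\theta\ge\theta_*$ we have $E(\theta)=0$.
\end{enumerate}
\end{theorem}

The second result is the lower bound on the growth of the penalty.

\begin{theorem}[Loss of the Labels]\label{thm:loss}
Let Assumptions~\ref{ass:data} and~\ref{ass:Phi} hold with $S=\infty$. Then $E_n\to0$ in probability for every sequence $\eps_n\to0$. If Assumption~\ref{ass:eps} also holds, then $\Var_{\mu_n}(u_n)\to0$ in probability.
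\end{theorem}

The third result shows that this bound is sharp. For uniformly bounded $v_n:\Omega_n\to\R$, we write $v_n\to v$ if $(\mathrm{id},v_n)_\#\mu_n$ converges weakly to $(\mathrm{id},v)_\#\mu$ on $X\times\R$. This is the notion underlying the $TL^p$ topology of~\cite{GTS}.

\begin{theorem}[Convergence of Minimizers]\label{thm:conv}
Let Assumptions~\ref{ass:data}--\ref{ass:eps} hold with $S<\infty$, and suppose that $\eps_n\Phi^{-1}(n)\to\theta\in[0,\infty]$. Take $z_i=x_i$ in~\eqref{eq:limit}. Then the following limits hold in probability.
\begin{enumerate}
\item[(i)] $E_n\to E(\theta)$.
\item[(ii)] If $\theta<\theta_*$, then $u_n\to u_\theta$ and, for every $K$,
\[
\max\big\{|u_n(x_i)-u_\theta^*(x_i)|:i\le n,\ \kappa(x_i)\le K\big\}\le\theta+o(1).
\]
\item[(iii)] If $\theta\ge\theta_*$, then $\Var_{\mu_n}(u_n)\to0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cont} is proved in Section~\ref{sec:contproof}, and the other two in Section~\ref{sec:minproof}.

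\begin{remark}
When $S<\infty$, every value of $\theta$ is compatible with Assumption~\ref{ass:eps}. Indeed $r\psi(H(r))\le\omega(r)\to0$. So if $\eps_n\to0$ and $\eps_n\psi(\log n)\to\theta>0$, then $\psi(H(\eps_n))=o(\psi(\log n))$, and~\eqref{eq:potter} below gives $H(\eps_n)=o(\log n)$. For $\theta=0$, take $\eps_n=\theta_n/\Phi^{-1}(n)$ with $\theta_n\to0$ slowly enough.
\end{remark}

\begin{remark}
The conclusions of Theorem~\ref{thm:loss} also hold for $\Phi(s)=s^p$, $p\ge2$, whatever the spectrum. This includes the energy of~\cite{ZKT}. Apart from Theorem~\ref{thm:cont}(i), the proof uses only convexity and the bounds~\eqref{eq:growth}. For a power, Theorem~\ref{thm:cont}(i) follows from the usual example: a cone of unit height and radius $R$ in $d>p$ coordinates has energy $O(R^{d-p})$.
\end{remark}

\begin{remark}
The range of $q$ cannot be extended past $2$. If $\log\Phi(s)\ge cs^2$ for large $s$, then $\bar\Phi(s)=\infty$ for large $s$, and finiteness of $\cE$ is itself a Lipschitz bound.
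\end{remark}

\section{Background Material}\label{sec:back}

Assumptions~\ref{ass:data} and~\ref{ass:Phi} are in force from now on. The symbols $\zeta,\zeta_1,\zeta_2,\dots$ denote independent standard normal variables.

\subsection{Gaussian Distributions}

For $r>0$ put $a_k=r^2/(r^2+2\lambda_k)$ and $b_k=1-a_k$. We use the conjugacy formula of~\cite[Section 3.2]{ZKT}, which comes from completing the square in each coordinate. It states that $\mu_{x,r}$ is the law of the point $y$ given by
\begin{equation}\label{eq:conj}
\xi_k(y)=b_k\xi_k(x)+\sqrt{a_k}\,\zeta_k,
\quad\text{and that}\quad
D_r(x)=\exp\Big(-H(r)-\frac12\sum_kb_k\xi_k(x)^2\Big).
\end{equation}
Since $\lambda_ka_k=r^2b_k/2$, the increments are
\begin{equation}\label{eq:incr}
r^{-1}\langle y-x,e_k\rangle=\sqrt{b_k/2}\,\big(\zeta_k-\sqrt{a_k}\,\xi_k(x)\big).
\end{equation}
The sequence $(b_k)$ is nonincreasing and $\sum_kb_k\le2H(r)$. Summation by parts therefore gives
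\begin{equation}\label{eq:typical}
\sum_kb_k\xi_k(z)^2\le2KH(r),\qquad
\frac{\dd\mu_{z,r}}{\dd\mu}\le\frac1{D_r(z)}\le e^{(1+K)H(r)}\qquad\text{if }\kappa(z)\le K.
\end{equation}
From $1-b_k/2\ge\sqrt{a_k}$ we also obtain
\begin{equation}\label{eq:Dmoment}
\int_XD_r^{-1/2}\dd\mu=e^{H(r)/2}\prod_k(1-b_k/2)^{-1/2}\le e^{H(r)}.
\end{equation}

The normalized products of Hermite polynomials in the $\xi_k$, indexed by finitely supported multi-indices $\alpha$, form an orthonormal basis of $L^2(\mu)$. Let $\hat u_\alpha$ be the coefficients of $u$ and set $\Lambda_\alpha=\sum_k\alpha_k/\lambda_k$. Then $u\in W^{1,2}(\mu)$ exactly when $\sum_\alpha\Lambda_\alpha\hat u_\alpha^2<\infty$, and this sum equals $\int\|\nabla u\|^2\dd\mu$; see~\cite{DaPrato}. In particular
\begin{equation}\label{eq:poincare}
\Var_\mu(u)\le\lambda_1\int_X\|\nabla u\|^2\dd\mu .
\end{equation}
Only finitely many $\Lambda_\alpha$ lie below any given bound. We write $u^d$ for the conditional expectation of $u$ given $\pi_d$. If $u\in W^{1,2}(\mu)$, then $u^d\to u$ in $W^{1,2}(\mu)$.

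\subsection{Preliminary Estimates}

Assumption~\ref{ass:Phi} says that $\log\Phi$ is regularly varying with index $q$. Hence
\begin{equation}\label{eq:growth}
s^2\le C(1+\Phi(s)),\qquad\log\Phi(s)=o(s^2)\quad\text{as }s\to\infty.
\end{equation}
The inverse function $\psi$ is regularly varying with index $1/q>1/2$. Potter's bounds~\cite[Theorems 1.5.6 and 1.5.12]{BGT} state that, for every $\delta>0$,
\begin{equation}\label{eq:potter}
C_\delta^{-1}\Big(\frac{h'}h\Big)^{1/q-\delta}\le\frac{\psi(h')}{\psi(h)}\le C_\delta\Big(\frac{h'}h\Big)^{1/q+\delta},\qquad1\le h\le h'.
\end{equation}
As $\psi(0)>0$, it follows that $\psi(h+t)\le C\psi(h)e^{t/2}$ for all $h,t\ge0$. Considering separately the cases $\Phi(s)\le e^h$ and $\Phi(s)=e^{h+t}$, we find
\begin{equation}\label{eq:young}
s\le C\psi(h)\big(1+e^{-h/2}\sqrt{\Phi(s)}\big)\qquad\text{for all }s,h\ge0.
\end{equation}

The next lemma relates the series $S$ to the integral $\omega$.

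\begin{lemma}\label{lem:series}
Let $w_j=\sqrt{\lambda_{2^j}}\,\psi(2^j)$ for $j\ge0$. Then $S<\infty$ if and only if $\sum_jw_j<\infty$, and in that case $\omega$ is finite.
\end{lemma}

\begin{proof}
For $2^j\le k<2^{j+1}$ we have $cw_{j+1}\le\sqrt{\lambda_k}\psi(k)\le Cw_j$, which gives the equivalence.

Suppose that the sums converge. Fix $\delta>0$ with $2/q-4\delta>1$ and set
\[
r_j=\frac1{\psi(2^j)}\sum_{i\ge0}2^{-\delta|i-j|}w_i .
\]
Then $\sum_jr_j\psi(2^j)<\infty$, and so $r_j\to0$. For $i=j+m\ge0$, \eqref{eq:potter} gives
\[
\frac{\sqrt{\lambda_{2^i}}}{r_j}\le2^{\delta|m|}\frac{\psi(2^j)}{\psi(2^i)}\le C2^{-m/q+2\delta|m|}.
\]
Grouping the terms of $H$ into dyadic blocks, we obtain
\[
H(r_j)\le2^j\sum_{m\in\mathbb Z}2^m\log\big(1+C2^{-2m/q+4\delta|m|}\big)\le C2^j.
\]
For $r<r_0$, let $j$ be the largest index with $r<r_j$. Then $\psi(H(r))\le\psi(H(r_{j+1}))\le C\psi(2^j)$. Thus $\omega(r_0)\le C\sum_jr_j\psi(2^j)<\infty$. The integrand of $\omega$ is decreasing, so $\omega$ is finite everywhere.
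\end{proof}

Let $\Pi_\eps(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)\mu_{x,\eps}(\mathrm dy)$. For $T\in(0,\infty]$ we define the truncated nonlocal energy
\[
\cE_\eps^T(u)=\int_{X\times X}\min\Big\{\Phi\Big(\frac{|u(x)-u(y)|}\eps\Big),T\Big\}\dd\Pi_\eps,
\]
and we write $\cE_\eps=\cE_\eps^\infty$.

\begin{lemma}\label{lem:cyl}
If $v\in\cC$, then $\cE_\eps(v)\to\cE(v)$ as $\eps\to0$. If $\cE(u)<\infty$, there are $v_m\in\cC$ with $v_m\to u$ in $L^2(\mu)$ and $\cE(v_m)\le\cE(u)$.
\end{lemma}

\begin{proof}
Let $v$ depend on the first $d$ coordinates. By~\eqref{eq:incr} and Rademacher's theorem, $(v(y)-v(x))/\eps$ converges almost surely to $\sum_k\partial_kv(x)\zeta_k/\sqrt2$. It is bounded by $C\sum_{k\le d}(|\zeta_k|+|\xi_k(x)|)$, so dominated convergence applies by~\eqref{eq:growth}.

For the second claim, truncate $u$, take the conditional expectation given $\pi_d$, and apply the Ornstein--Uhlenbeck semigroup for a short time. The result belongs to $\cC$ and can be made arbitrarily close to $u$ in $L^2(\mu)$. Truncation does not increase $\|\nabla u\|$. Each of the other two operations bounds the new $\|\nabla u\|$ by a $\mu$-preserving average of the old one. By Jensen's inequality the energy does not increase.
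\end{proof}

\section{Asymptotics of Energies and Minimizers}\label{sec:proofs}

We pass from the graph to the nonlocal energy in Section~\ref{sec:large} and study that energy in Section~\ref{sec:nonlocal}. The last two subsections prove the theorems. Throughout, $p_{ij}=W_{ij}/(nd_i)$, so that $\sum_jp_{ij}=1$ and
\[
\cE_{\eps,n}(u)=\frac1n\sum_{i,j}p_{ij}\Phi\big(|u(x_i)-u(x_j)|/\eps\big).
\]

\subsection{Large Data Estimates}\label{sec:large}

We begin with an upper bound that holds for every sample size and bandwidth.

\begin{lemma}\label{lem:mean}
For $i\ne j$ and Borel $F\ge0$ we have $\E[p_{ij}F(x_i,x_j)]\le\frac1{n-1}\int F\dd\Pi_\eps$. In particular, $\E\,\cE_{\eps,n}(v)\le\cE_\eps(v)$ for every fixed Borel function $v$.
\end{lemma}

\begin{proof}
Condition on $x_i$ and $x_j$. Since $W_{ii}=1$, we have $p_{ij}\le W_{ij}/(1+\Sigma)$, where $\Sigma$ is a sum of $n-2$ independent variables in $[0,1]$ with mean $D=D_\eps(x_i)$. By convexity of $w\mapsto t^w$,
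\[
\E\frac1{1+\Sigma}=\int_0^1\E\,t^\Sigma\dd t\le\int_0^1(1-D+Dt)^{n-2}\dd t\le\frac1{(n-1)D}.
\]
Now multiply by $W_{ij}F(x_i,x_j)$ and integrate.
\end{proof}

Lower bounds must apply to functions that depend on the sample. The next lemma takes the place of a transport map.

\begin{lemma}\label{lem:partition}
Let $\cH$ be a separable Hilbert space, let $F:X\to\cH$ be Borel with $\|F\|\le L$, and let $M\ge1$ be an integer. There is a random variable $Z\ge0$ with $\E Z\le\sqrt{2\pi}\,MLn^{-1/2}+2/n$ and the following property. For every partition $I_1,\dots,I_M$ of $\Omega_n$ there is a Borel partition $J_1,\dots,J_M$ of $X$ such that
\[
\sum_{a=1}^M\Big\|\int_{I_a}F\dd\mu_n-\int_{J_a}F\dd\mu\Big\|\le Z .
\]
Empty parts are allowed.
\end{lemma}

\begin{proof}
Give $\cH^M$ the sum norm. Let $\mathcal K\subset\cH^M$ be the convex set of vectors $(\int\chi_aF\dd\mu)_a$, where the Borel functions $\chi_a\ge0$ sum to one. Its support function at $w=(w_a)$ is $\int\max_a\langle w_a,F\rangle\dd\mu$. By Hahn--Banach, the distance from $(\int_{I_a}F\dd\mu_n)_a$ to $\mathcal K$ is at most
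\[
Z_0=\sup_{\|w_1\|,\dots,\|w_M\|\le1}\int_X\max_a\langle w_a,F\rangle\dd(\mu_n-\mu).
\]
This bound does not depend on the partition.

Let $g_i$ and $g_{ia}$ be independent standard normal variables. Gaussian symmetrization, followed by the Sudakov--Fernique comparison, gives
\[
\E Z_0\le\frac{\sqrt{2\pi}}n\,\E\sup_w\sum_ig_i\max_a\langle w_a,F(x_i)\rangle
\le\frac{\sqrt{2\pi}}n\,\E\sup_w\sum_{i,a}g_{ia}\langle w_a,F(x_i)\rangle
\le\frac{\sqrt{2\pi}\,ML}{\sqrt n}.
\]
The comparison applies because $|\max_as_a-\max_as_a'|^2\le\sum_a|s_a-s_a'|^2$.

Choose $(\chi_a)$ that realizes the distance up to $1/n$, and a simple function $F'$ with $\int\|F-F'\|\dd\mu\le1/(2n)$. Since $\mu$ has no atoms, each level set $V$ of $F'$ can be split into $M$ pieces of measures $\int_V\chi_a\dd\mu$. Let $J_a$ be the union of the $a$th pieces. Then $\sum_a\|\int(\chi_a-\one_{J_a})F\dd\mu\|\le1/n$, so we may take $Z=Z_0+2/n$.
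\end{proof}

Fix continuous functions $f_k:X\to[-1,1]$, $k\ge1$, that separate finite Borel measures. For example, take $\cos\langle\cdot,v\rangle$ and $\sin\langle\cdot,v\rangle$ with $v$ in a countable dense set.

\begin{proposition}\label{prop:transfer}
Let Assumption~\ref{ass:eps} hold and put $T_n=n^{1/40}$. There are events $\cG_n$, of probability tending to one, on which the following holds for every $B>0$. To each $u:\Omega_n\to[-B,B]$ there corresponds a Borel function $\tilde u:X\to[-B,B]$ such that
\begin{enumerate}
\item[(a)] $\cE_{\eps_n}^{T_n}(\tilde u)\le(1+o(1))\,\cE_{\eps_n,n}(u)+o(1)$;
\item[(b)] $\int f_k\,g(\tilde u)\dd\mu=\int f_k\,g(u)\dd\mu_n+o(1)$ for each $k$ and each continuous $g:\R\to\R$;
\item[(c)] for each $K$, $A_{\eps_n}\tilde u(x_i)=\sum_jp_{ij}u(x_j)+o(1)$ whenever $\kappa(x_i)\le K$.
\end{enumerate}
The errors are uniform in $u$, in $i$, and over $\cG_n$.
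\end{proposition}

\begin{proof}
Write $\eps=\eps_n$ and $D=D_\eps$. Assumption~\ref{ass:eps} gives $1/\eps\le Ce^{H(\eps)}=n^{o(1)}$. Let $G=\{D\ge n^{-1/10}\}$. By~\eqref{eq:Dmoment}, $\mu(G^c)\le n^{-1/20+o(1)}$.

The Gaussian kernel is positive definite. Hence there is a continuous map $\phi$ from $X$ to the unit sphere of a separable Hilbert space with $\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/\eps^2}$. Apply Lemma~\ref{lem:partition} with
\[
F=\big(\phi,\ \one_GD^{-1}\phi,\ (2^{-k}f_k)_{k\ge1}\big),\qquad L=2n^{1/10},\qquad M=\lceil n^{1/10}\rceil .
\]
Then $\E Z=O(n^{-3/10})$, and we set $\cG_n=\{Z\le n^{-1/4}\}$.

Divide $[-B,B]$ into $M$ equal intervals and put $\tau=2B/(M\eps)$, so that $\tau\to0$. Define $u'$ by rounding each value of $u$ to the midpoint of its interval and then dividing by $1+\tau$. Then $\|u'-u\|_\infty=o(1)$. By convexity, $\Phi((s+\tau)/(1+\tau))\le\Phi(s)+\tau\Phi(1)$, and so
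\[
\cE_{\eps,n}(u')\le\cE_{\eps,n}(u)+\tau\Phi(1).
\]
Let $c_1,\dots,c_M$ be the possible values of $u'$ and let $I_a=\{u'=c_a\}$. Take the partition $(J_a)$ from the lemma and set $\tilde u=c_a$ on $J_a$.

The third component of $F$ gives (b). Pairing the first component with $\phi(x_i)$ gives
\begin{equation}\label{eq:degree}
|D(x_i)-d_i|\le Z,\qquad\Big|D(x_i)A_\eps\tilde u(x_i)-d_i\sum_jp_{ij}u'(x_j)\Big|\le BZ.
\end{equation}
Thus $|A_\eps\tilde u(x_i)-\sum_jp_{ij}u'(x_j)|\le2BZ/D(x_i)$, and (c) follows from~\eqref{eq:typical}.

For (a), observe that
\[
P_{ab}:=\Pi_\eps\big((J_a\cap G)\times J_b\big)=\Big\langle\int_{J_a}\one_GD^{-1}\phi\dd\mu,\int_{J_b}\phi\dd\mu\Big\rangle .
\]
The same expression with $I_a,I_b,\mu_n$ in place of $J_a,J_b,\mu$ is
\[
P_{ab}'=\frac1{n^2}\sum_{x_i\in I_a\cap G}\ \sum_{x_j\in I_b}\frac{W_{ij}}{D(x_i)}.
\]
By bilinearity, $\sum_{a,b}|P_{ab}-P_{ab}'|\le Z+n^{1/10}Z\le2n^{-3/20}$. By~\eqref{eq:degree}, $d_i\le(1+n^{-3/20})D(x_i)$ for $x_i\in G$. Therefore
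\[
\cE_\eps^{T_n}(\tilde u)\le(1+n^{-3/20})\,\cE_{\eps,n}(u')+T_n\big(2n^{-3/20}+\mu(G^c)\big),
\]
and the last term tends to zero.
\end{proof}

\subsection{Localization and Nonlocal Regularity}\label{sec:nonlocal}

We first prove compactness and the liminf inequality. Neither requires a condition on $S$.

\begin{proposition}\label{prop:liminf}
Let $\eps_n\to0$ and $\eps_n^2T_n\to\infty$. Suppose that $v_n:X\to[-B,B]$ are Borel functions with $\limsup_n\cE_{\eps_n}^{T_n}(v_n)\le E<\infty$. Then a subsequence converges in $L^2(\mu)$ to a function $u$ with $\cE(u)\le E$.
\end{proposition}

\begin{proof}
Write $\eps=\eps_n$ and $U_n=(v_n(y)-v_n(x))/\eps$. For large $n$ we have $U_n^2\le T_n$, so $\int U_n^2\dd\Pi_\eps$ is bounded by~\eqref{eq:growth}.

Under $\Pi_\eps$ the pairs $(\xi_k(x),\xi_k(y))$ are independent and Gaussian, with squared correlations
\[
\rho_k^2=\frac{b_k^2}{b_k^2+a_k}\le b_k=\Big(1+\frac{\eps^2}{2\lambda_k}\Big)^{-1}.
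\]
Conditioning on $y$ sends the Hermite polynomial of index $\alpha$ in $x$ to $\prod_k\rho_k^{\alpha_k}$ times the same polynomial in the standardized coordinates of $y$. Also $\prod_k\rho_k^{2\alpha_k}\le(1+\eps^2\Lambda_\alpha/2)^{-1}$. Hence
\[
\int U_n^2\dd\Pi_\eps\ge\frac{\E\,\Var(v_n(x)\mid y)}{\eps^2}
\ge\sum_\alpha\frac{\Lambda_\alpha}{2+\eps^2\Lambda_\alpha}\,\hat v_{n,\alpha}^2 .
\]
It follows that $\sum_{\Lambda_\alpha>\Lambda}\hat v_{n,\alpha}^2\le C(\Lambda^{-1}+\eps^2)$ for every $\Lambda>0$. So a subsequence converges in $L^2(\mu)$, and its limit $u$ belongs to $W^{1,2}(\mu)$ by Fatou's lemma.

The two marginals of $\Pi_\eps$ differ, so the reduction to finite dimensions produces two functions. Fix $d$. Define $v_n^-,v_n^+:\R^d\to\R$ by integrating out the coordinates $k>d$ of $v_n$ against the first and the second marginal, respectively. Then $v_n^-\to u^d$ in $L^2_{\rm loc}(\R^d)$. By~\eqref{eq:incr}, the pair $(\pi_dx,\pi_d(y-x)/\eps)$ has a density $\varrho_\eps(z,h)$ on $\R^{2d}$. This density converges locally uniformly to the density $\varrho$ of $(\pi_d)_\#\mu\otimes\mathcal N(0,I/2)$. Set
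\[
\Delta_n(z,h)=\frac{v_n^+(z+\eps h)-v_n^-(z)}\eps,\qquad
\Delta_n'(z,h)=\frac{v_n^-(z+\eps h)-v_n^+(z)}\eps .
\]
Let $\Psi\ge0$ be even and convex. By Jensen's inequality and the substitution $(z,h)\mapsto(z+\eps h,-h)$,
\[
\int\Psi(U_n)\dd\Pi_\eps\ge\iint\Psi(\Delta_n)\varrho_\eps(z,h)\dd z\dd h=\iint\Psi(\Delta_n')\varrho_\eps(z+\eps h,-h)\dd z\dd h .
\]
Both weights equal $(1+o(1))\varrho$ uniformly on compact sets.

Taking $\Psi(s)=s^2$ shows that $\Delta_n$ and $\Delta_n'$ are bounded in $L^2_{\rm loc}(\R^{2d})$. The bound on $\Delta_n'$ implies that $v_n^+\to u^d$ in $L^2_{\rm loc}$ as well. Now $(\Delta_n+\Delta_n')/2$ is the difference quotient of $(v_n^-+v_n^+)/2$. It therefore converges to $h\cdot\nabla u^d(z)$ in distributions, and hence weakly in $L^2_{\rm loc}$.

Next let $\Psi=\Phi_L$ be the largest convex $L$-Lipschitz minorant of $\Phi(|\cdot|)$. For large $n$ we have $\Phi_L(U_n)\le\min\{\Phi(|U_n|),T_n\}$. Convexity and weak lower semicontinuity give
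\[
\iint_Q\Phi_L\big(h\cdot\nabla u^d(z)\big)\varrho(z,h)\dd z\dd h\le E
\]
for every compact $Q\subset\R^{2d}$. Letting $Q$ and $L$ increase yields $\cE(u^d)\le E$. Finally let $d\to\infty$ and use Fatou's lemma.
\end{proof}

The following nonlocal Morrey inequality is what preserves the labels.

\begin{proposition}\label{prop:morrey}
Let $u:X\to[-B,B]$ be Borel, let $\kappa(z)\le K$, and let $4B^2\eps^{-2}e^{2(1+K)H(\eps)}\le T\le\infty$. Then
\[
|A_\eps u(z)-A_Ru(z)|\le C_K\Big(1+\sqrt{\cE_\eps^T(u)}\Big)\,\omega(R)\qquad\text{for all }R\ge\eps .
\]
\end{proposition}

\begin{proof}
Put $E=\cE_\eps^T(u)$. Fix $\eps\le r\le r'\le r+\eps/4$ and set $h=2(1+K)H(r)$. We compare $A_ru(z)$ with $A_{r'}u(z)$ by joining a sample from each measure to a common neighbor.

\emph{Step 1: the coupling.} Write $z_k=\xi_k(z)$, and define $x(t)$ by $\xi_k(x(t))=b_k(t)z_k+\sqrt{a_k(t)}\,\zeta_k$. By~\eqref{eq:conj}, $x(t)$ has law $\mu_{z,t}$. Since $a_k'(t)=2a_kb_k/t$,
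\[
\frac{\mathrm d}{\mathrm dt}\langle x(t),e_k\rangle=\frac{b_k^{3/2}}{\sqrt2}\big(\zeta_k-2\sqrt{a_k}\,z_k\big).
\]
Let $x=x(r)$ and $x'=x(r')$. Each is a measurable function of the other. As $b_k(t)$ decreases in $t$,
\[
\frac{2\|x-x'\|^2}{\eps^2}\le\frac18\sum_kb_k(r)(\zeta_k^2+4z_k^2).
\]
By~\eqref{eq:typical}, this gives
\begin{equation}\label{eq:step}
\E\,e^{2\|x-x'\|^2/\eps^2}\le e^{KH(r)}\prod_k\big(1-b_k(r)/4\big)^{-1/2}\le e^{h/2}.
\end{equation}
Given $x$, draw $y$ from $\mu_{x,\eps}$.

\emph{Step 2: the densities.} With respect to $\Pi_\eps$, the laws of $(x,y)$ and $(x',y)$ have densities
\[
g(x,y)=\frac{\dd\mu_{z,r}}{\dd\mu}(x),\qquad
g'(x',y)=\frac{\dd\mu_{z,r'}}{\dd\mu}(x')\,\frac{\dd\mu_{x,\eps}}{\dd\mu_{x',\eps}}(y).
\]
The Gaussian measures $\mu_{x,\eps}$ and $\mu_{x',\eps}$ have the same covariance. Since $b_k(\eps)/a_k(\eps)=2\lambda_k/\eps^2$, the Cameron--Martin formula gives
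\[
\int\Big(\frac{\dd\mu_{x,\eps}}{\dd\mu_{x',\eps}}\Big)^2\dd\mu_{x',\eps}
=\exp\Big(\sum_k\frac{b_k(\eps)^2}{a_k(\eps)}\xi_k(x-x')^2\Big)\le e^{2\|x-x'\|^2/\eps^2}.
\]
By~\eqref{eq:typical}, the densities of $\mu_{z,r}$ and $\mu_{z,r'}$ are at most $e^{h/2}$. Together with~\eqref{eq:step}, this shows that $\int g^2\dd\Pi_\eps\le e^h$ and $\int(g')^2\dd\Pi_\eps\le e^h$.

\emph{Step 3: the increment.} Let $U=|u(x)-u(y)|/\eps$, viewed as a function on $X\times X$. On $\{\Phi(U)\le T\}$ we use~\eqref{eq:young}. The complement has $\Pi_\eps$-measure at most $E/T$, and there we use $U\le2B/\eps$. By Cauchy--Schwarz,
\[
\int gU\dd\Pi_\eps\le C\psi(h)(1+\sqrt E)+\frac{2B}\eps e^{h/2}\sqrt{E/T}\le C_K\psi(H(r))(1+\sqrt E).
\]
The last inequality uses the hypothesis on $T$, the bound~\eqref{eq:potter}, and $\psi(0)>0$. The same estimate holds for $g'$. Consequently
\begin{align*}
|A_ru(z)-A_{r'}u(z)|&\le\E|u(x)-u(y)|+\E|u(x')-u(y)|\\
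&\le2C_K(1+\sqrt E)\,\eps\psi(H(r))\le8C_K(1+\sqrt E)\int_{r-\eps/4}^r\psi(H(t))\dd t .
\end{align*}
Summing over $r=\eps,\frac54\eps,\frac64\eps,\dots$, with a final step that ends at $R$, proves the proposition.
\end{proof}

\subsection{The Continuum Problem}\label{sec:contproof}

When the series diverges, we build a spike from cones in more and more dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:cont}(i)]
Put $R_j=e^{-3}\sqrt{2^j\lambda_{2^j}}$ and $s_j=2^{-j/2}\psi(2^j)$, so that $R_js_j=e^{-3}w_j$. We have $R_j\to0$, because $(\lambda_k)$ is monotone and summable. For $z\in X$ let
\[
V_j=\{x:\|\pi_{2^j}(x-z)\|<R_j\}.
\]
Write $d=2^j$. The density of $(\pi_d)_\#\mu$ is at most $(2\pi\lambda_d)^{-d/2}$, and a ball of radius $R$ in $\R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. Hence $\mu(V_j)\le e^{-2d}$.

Since $1/q>1/2$, \eqref{eq:potter} gives constants $c,C_1>0$, independent of $j$, with
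\[
\sum_{i\le j}s_i\le C_1s_j,\qquad \frac{cs_j|t|}{\sqrt2}\le\psi\Big(d+\frac{t^2}4\Big)\quad\text{for all }t\in\R.
\]
The second bound shows that $\bar\Phi(cs_j)\le\E e^{d+\zeta^2/4}\le2e^d$. Define
\[
v_z(x)=\frac c{C_1}\sum_{j=J}^{J'}s_j\big(R_j-\|\pi_{2^j}(x-z)\|\big)_+ .
\]
This function belongs to $\cC$. Almost everywhere, its gradient vanishes outside $\bigcup_{j=J}^{J'}V_j$, and otherwise has norm at most $cs_j$, where $j\le J'$ is the largest index with $x\in V_j$. Therefore
\[
\cE(v_z)\le2\sum_{j\ge J}e^{-2^j},\qquad v_z(z)=\frac{c}{e^3C_1}\sum_{j=J}^{J'}w_j .
\]
For large $J$, the functions $v_{z_1},\dots,v_{z_N}$ have disjoint supports. By Lemma~\ref{lem:series} we can then choose $J'$ so that $v_{z_i}(z_i)\ge|\ell_i|$ for all $i$. The function $\sum_i\ell_iv_{z_i}/v_{z_i}(z_i)$ fits the labels and has energy at most $2N\sum_{j\ge J}e^{-2^j}$. Let $J\to\infty$.
\end{proof}

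\begin{proof}[Proof of Theorem~\ref{thm:cont}(ii) and (iii)]
By Lemma~\ref{lem:series}, $\omega$ is finite, and so $\omega(R)\to0$ as $R\to0$. For $v\in\cC$, \eqref{eq:conj} gives $A_\eps v(z)\to v(z)$. Apply Proposition~\ref{prop:morrey} with $T=\infty$ and let $\eps\to0$. By Lemma~\ref{lem:cyl}, this proves~\eqref{eq:morrey} for $v$, with $v^*=v$.

For general $u$, take $v_m$ from Lemma~\ref{lem:cyl}. For fixed $R$, \eqref{eq:typical} gives $A_Rv_m(z)\to A_Ru(z)$. Also $A_Rv_m(z)\to v_m(z)$ as $R\to0$, uniformly in $m$. So the two limits
\begin{equation}\label{eq:pointlimit}
u^*(z)=\lim_{R\to0}A_Ru(z)=\lim_{m\to\infty}v_m(z)
\end{equation}
exist and agree at every typical $z$, and~\eqref{eq:morrey} passes to the limit. Since $v_m\to u$ in $L^2(\mu)$, we have $u^*=u$ almost everywhere. This proves (ii).

For (iii), the admissible set contains an element of $\cC$. A minimizing sequence has gradients bounded in $L^2$ by~\eqref{eq:growth}, variances bounded by~\eqref{eq:poincare}, and averages $A_1u(z_1)$ bounded by~\eqref{eq:morrey} if $\theta<\infty$. It is therefore bounded in $W^{1,2}(\mu)$. Along a weakly convergent subsequence the energy is lower semicontinuous. Each average $A_Ru(z_i)$ converges, so the point values converge by~\eqref{eq:morrey}. This gives a minimizer for finite $\theta$.

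Only constants have zero energy, and a constant is admissible exactly when $\theta\ge\theta_*$; this also covers $\theta=\infty$. Suppose that $\theta<\theta_*$. By strict convexity of $\bar\Phi(\|\cdot\|)$, two minimizers differ by a constant. If this constant were nonzero, their midpoint would satisfy every constraint strictly. Multiplying it by a factor slightly less than one would then lower its energy, which is impossible.
\end{proof}

The recovery sequences need test functions that satisfy the constraints with some room.

\begin{lemma}\label{lem:dense}
In the setting of Theorem~\ref{thm:cont}(iii), for each $\delta>0$ there is $v\in\cC$ with $\cE(v)\le E(\theta)+\delta$ such that $\max_i|v(z_i)-\ell_i|$ is zero if $\theta=0$, and is less than $\theta$ otherwise.
\end{lemma}

\begin{proof}
Let $u$ be a minimizer, take $v_m$ as above, and fix $\chi_i\in\cC$ with $\chi_i(z_j)=\delta_{ij}$. For $\tau\in(0,1)$ put
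\[
v=(1-\tau)v_m+\tau\sum_i\Big(\ell_i+\frac{1-\tau}\tau\big(u^*(z_i)-v_m(z_i)\big)\Big)\chi_i .
\]
Then $v(z_i)-\ell_i=(1-\tau)(u^*(z_i)-\ell_i)$. By~\eqref{eq:pointlimit}, for large $m$ the coefficient of $\chi_i$ in the sum is within one of $\ell_i$. Convexity then gives $\cE(v)\le\cE(u)+C\tau$, with $C$ independent of $\tau$.
\end{proof}

\subsection{Constrained Minimizers}\label{sec:minproof}

Let $\eps_n\to0$. The edges that meet a labeled vertex are controlled by
\[
Y_n(d)=\frac1n\sum_{\substack{i\ne j\\ \min(i,j)\le N}}p_{ij}\Big[1+\Phi\Big(\frac{d\,\|\pi_d(x_i-x_j)\|}{\eps_n}\Big)\Big],\qquad d=1,2,\dots
\]
Lemma~\ref{lem:mean}, with~\eqref{eq:incr} and~\eqref{eq:growth}, gives $\E Y_n(d)\le C_d/n$.

To prove convergence in probability, it is enough to prove it along a further subsequence of any given subsequence. We may therefore assume that the following hold almost surely:
\begin{enumerate}
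\item[(P1)] the points $x_i$ are distinct and typical, and $\mu_n\to\mu$ weakly;
\item[(P2)] $Y_n(d)=o(n^{-1}\log n)$ for every $d$;
\item[(P3)] under Assumption~\ref{ass:eps}, the event $\cG_n$ occurs for all large $n$.
\end{enumerate}
By Fubini's theorem and dominated convergence, we may also condition on $x_1,\dots,x_N$. For the rest of this section these points are fixed, probabilities refer to the unlabeled points, and test functions may depend on the labeled points.

\begin{proposition}\label{prop:graph}
Let Assumption~\ref{ass:eps} hold and fix a realization satisfying (P1) and (P3). Suppose that $v_n:\Omega_n\to[-B,B]$ satisfy $\cE_{\eps_n,n}(v_n)\to E<\infty$ along a subsequence. Then, along a further subsequence, $v_n\to u$ for some $u$ with $\cE(u)\le E$. If also $S<\infty$ and $\eps_n\Phi^{-1}(n)\to\theta$, then along that subsequence
\begin{equation}\label{eq:uniform}
\limsup_n\ \max_{i\le n,\ \kappa(x_i)\le K}|v_n(x_i)-u^*(x_i)|\le\theta\qquad\text{for every }K.
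\end{equation}
\end{proposition}

\begin{proof}
Take $\tilde v_n$ from Proposition~\ref{prop:transfer}. By (a) and Proposition~\ref{prop:liminf}, a subsequence converges in $L^2(\mu)$ to some $u$ with $\cE(u)\le E$. The measures $(\mathrm{id},v_n)_\#\mu_n$ are tight. By (b), each of their limit points agrees with $(\mathrm{id},u)_\#\mu$ on all the products $f_k\otimes g$. Hence $v_n\to u$.

For~\eqref{eq:uniform} we may assume $\theta<\infty$. Jensen's inequality at the vertex $x_i$ gives, for large $n$,
\[
\Big|v_n(x_i)-\sum_jp_{ij}v_n(x_j)\Big|\le\eps_n\Phi^{-1}\big(n(E+1)\big)=\theta+o(1).
\]
Here we used that $\psi(h+c)/\psi(h)\to1$ as $h\to\infty$, by regular variation. By (c), we may replace the sum by $A_{\eps_n}\tilde v_n(x_i)$. Since $\eps_n^{-2}e^{2(1+K)H(\eps_n)}=n^{o(1)}$, Proposition~\ref{prop:morrey} applies to $\tilde v_n$ with $T=T_n$. Combining it with~\eqref{eq:morrey} and~\eqref{eq:typical}, we obtain, for fixed $R>0$,
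\[
|v_n(x_i)-u^*(x_i)|\le\theta+o(1)+C\omega(R)+e^{(1+K)H(R)}\|\tilde v_n-u\|_{L^1(\mu)}.
\]
This is uniform over $\kappa(x_i)\le K$, and $C$ does not depend on $n$ or $R$. Let $n\to\infty$ and then $R\to0$.
\end{proof}

For $v\in\cC$, let $\cE_n'(v)$ be the part of $\cE_{\eps_n,n}(v)$ in which $i,j>N$. The remaining part is at most $Y_n(d)$ for a suitable $d$. Deleting the labeled vertices increases $p_{ij}$ for $i,j>N$, so we can apply Lemma~\ref{lem:mean} to the unlabeled sample. With Lemma~\ref{lem:cyl}, this gives
\begin{equation}\label{eq:split}
\cE_{\eps_n,n}(v)-\cE_n'(v)\to0\ \text{ almost surely},\qquad\limsup_n\E\,\cE_n'(v)\le\cE(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $v\in\cC$ fit the labels. Then $E_n\le\cE_{\eps_n,n}(v)$, so~\eqref{eq:split} and Markov's inequality give $\limsup_n\mathbb P(E_n>2t)\le\cE(v)/t$ for every $t>0$. By Theorem~\ref{thm:cont}(i), $\cE(v)$ can be made arbitrarily small. Thus $E_n\to0$ in probability.

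Now let Assumption~\ref{ass:eps} hold. Every subsequence has a further subsequence along which $E_n\to0$ almost surely. Along it, Proposition~\ref{prop:graph} shows that $(u_n)$ is precompact and that all its limit points are constants. Hence $\Var_{\mu_n}(u_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Step 1: test functions.} Let $v\in\cC$. Its restrictions to $\Omega_n$ converge to $v$, so Proposition~\ref{prop:graph} gives $\liminf_n\cE_{\eps_n,n}(v)\ge\cE(v)$ almost surely. By the first part of~\eqref{eq:split} and dominated convergence, $\E(\cE(v)-\cE_n'(v))_+\to0$. The second part of~\eqref{eq:split} then gives $\E(\cE_n'(v)-\cE(v))_+\to0$. Therefore $\cE_{\eps_n,n}(v)\to\cE(v)$ in probability.

\emph{Step 2: the upper bound.} Take $v$ from Lemma~\ref{lem:dense}. If $\theta=0$, then $v$ is admissible in~\eqref{eq:problem}. Otherwise let $\theta'=\max_{i\le N}|v(x_i)-\ell_i|$ and fix $\theta''\in(\theta',\theta)$. Define $v_n$ by changing the value of $v$ at $x_i$ to $\ell_i$ for each $i\le N$.

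Edges between two labeled vertices contribute at most $e^{-c/\eps_n^2}\Phi(C/\eps_n)$ to the energy of $v_n$. This tends to zero by~\eqref{eq:growth}. On an edge with exactly one labeled endpoint,
\[
|v_n(x_i)-v_n(x_j)|\le\theta'+|v(x_i)-v(x_j)|\le\max\Big\{\theta'',\frac{\theta''}{\theta''-\theta'}|v(x_i)-v(x_j)|\Big\}.
\]
These edges contribute at most $(1+\Phi(\theta''/\eps_n))Y_n(d)$ for a suitable $d$. There is $t\in(0,1)$ with $\theta''/\eps_n\le t\Phi^{-1}(n)$ for large $n$, so Assumption~\ref{ass:Phi} gives $\Phi(\theta''/\eps_n)\le n^{t^q+o(1)}$. By (P2), this contribution also tends to zero.

In both cases $E_n\le\cE_{\eps_n,n}(v)+o(1)$. By Step 1, and since $\delta$ in Lemma~\ref{lem:dense} is arbitrary, $(E_n-E(\theta))_+\to0$ in probability.

\emph{Step 3: identification of the limit.} Every subsequence has a further subsequence along which $\limsup_nE_n\le E(\theta)$ almost surely. Fix such a realization, and consider any subsequence of this one along which $E_n$ converges, say to $E$. Proposition~\ref{prop:graph} gives a limit point $u$ of $(u_n)$ with $\cE(u)\le E\le E(\theta)$. Taking $K=\max_{i\le N}\kappa(x_i)$ in~\eqref{eq:uniform} shows that $u$ is admissible in~\eqref{eq:limit}. Hence $E=E(\theta)$ and $u$ is a minimizer. This proves (i). If $\theta<\theta_*$, then $u=u_\theta$, and (ii) follows with~\eqref{eq:uniform}. If $\theta\ge\theta_*$, then $u$ is constant, which gives (iii).
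\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Power Law Spectra}

Let $\Phi(s)=s^2\exp(s^q)$. Then $\psi(k)\sim k^{1/q}$, and~\eqref{eq:S} reads
\[
\sum_kk^{1/q-1}\sqrt{\lambda_k}<\infty .
\]
That is, $(\sqrt{\lambda_k})$ belongs to the Lorentz sequence space $\ell^{q,1}$. If $\lambda_k\asymp k^{-\nu}$ with $\nu>1$, this holds exactly when $q>2/\nu$. In this case $H(r)\asymp r^{-2/\nu}$, so Assumption~\ref{ass:eps} together with $\theta=0$ is the range~\eqref{eq:window}.

\subsection{The Choice of Norm}

The weights in~\cite{ZKT} may be built from the norm $\|x\|_{X^\alpha}^2=\sum_k\lambda_k^\alpha\langle x,e_k\rangle^2$, provided that $\sum_k\lambda_k^{1+\alpha}<\infty$. On the corresponding space, $\mu$ is Gaussian with eigenvalues $\lambda_k^{1+\alpha}$, and our theorems apply to that spectrum. The power law criterion becomes $q\nu(1+\alpha)>2$. A weaker norm thus permits a more slowly growing penalty.

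For $\Phi=\cosh-1$ we have $\psi(k)\sim k$, and the criterion is $\sum_k\lambda_k^{(1+\alpha)/2}<\infty$. This is the eigenvalue hypothesis of the pointwise theorem in~\cite{ZKT} when the same norm is used for the weights and the derivatives. There it is a sufficient condition for controlling a Taylor remainder. Here it is necessary and sufficient for the exponential energy to retain the labels.

\subsection{The Brownian Bridge}

The Brownian bridge in $L^2([0,1])$ has $\lambda_k=(\pi k)^{-2}$, so the labels are lost for $\Phi=\cosh-1$. If $\log\Phi(s)\sim s(\log s)^\gamma$, the terms of $S$ are comparable to $k^{-1}(\log k)^{-\gamma}$, and the series converges exactly when $\gamma>1$.

For $0<\gamma\le1$, take
\[
\frac1{\log n}\ll\eps_n\ll\frac{(\log\log n)^\gamma}{\log n}.
\]
Then Assumption~\ref{ass:eps} holds and $\eps_n\Phi^{-1}(n)\to0$, so a spike of fixed height at a single vertex has diverging energy. By Theorem~\ref{thm:loss} the minimizers still become constant. The cause is the multiscale spike of Section~\ref{sec:contproof}, so the threshold cannot be found by comparing the two bandwidth conditions alone.

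\section{Conclusions}\label{sec:conc}

With finitely many labels, the pointwise limit of~\cite{ZKT} cannot be improved to a nondegenerate limit of the constrained problem for any power $p\ge2$, or for any penalty in our class with $S=\infty$. It can be so improved whenever $S<\infty$. The limiting problem then depends on the data measure and imposes no Lipschitz bound, and the bandwidth determines how closely it fits the labels.

Some questions remain. When Assumption~\ref{ass:eps} fails, Theorem~\ref{thm:loss} controls the minimal energy but not the shape of the minimizer. We have given no rates of convergence. Finally, Lemmas~\ref{lem:mean} and~\ref{lem:partition} hold for any atomless data measure, whereas the nonlocal estimates use Gaussian structure and would need replacements in a more general setting.

\end{document}
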